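# A Short Proof of the Generalization Bound behind Gap Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Reweighting source and target examples is a basic tool of transfer learning, and the gap minimization principle of Wang et al. (2023) rests on a generalization bound for it. The standard route to such a bound estimates the mean of the generalization error and then controls its deviations with McDiarmid's inequality. We give a proof that uses no martingale and no tail inequality other than Markov's. A short covariance estimate bounds the derivative of the moment generating function, and one integration yields the mean and the tail together. The proof recovers the theorem with its constants, for every confidence level and every valid choice of stability coefficients, and shows that one of its terms can be deleted. For the explicit coefficients, this saving lets us replace the uniform loss bound by that of the hypothesis actually learned, which is the quantity that the performance gap controls.

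## 1. Introduction

A learner with few labeled target examples can supplement them with examples from a related source domain, giving each example a weight. Wang et al. (2019, 2023) bound the target risk of the resulting regularized minimizer. They then relate the size of its loss to a *performance gap* between the two domains. This bound is the source of their weighting rules and the model for their other transfer and multitask guarantees.

Their proof adapts that of Bousquet and Elisseeff (2002), which remains the simplest argument we know for bounds of this kind. Once stability is established, it treats the mean and the deviations of the generalization error separately. The deviations are left to McDiarmid's inequality. The usual proof of that inequality builds a Doob martingale, bounds the conditional ranges of its increments, and applies Hoeffding's lemma repeatedly along the filtration.

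That machinery is designed for an arbitrary function of independent variables. The generalization error, however, is already a sum, and its $i$-th term is nearly centered in the $i$-th example. We use this sum directly. Differentiating the moment generating function brings the sum out of the exponent, and each term then becomes a question about a single random example. The same covariance estimate answers all these questions. The martingale, the iteration and the separate treatment of the mean are no longer needed.

The shorter argument also proves more. It removes a term from the bound, avoids an indexing error in the original proof, and justifies inserting the sample-dependent performance gap into the bound.

We discuss earlier work in Section 2, fix notation in Section 3, and state the results in Section 4. Section 5 concludes, and Appendix A contains the complete proofs.

## 2. Related Work

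### 2.1 Transfer learning

Ben-David et al. (2010) analyze convex combinations of source and target risks. The label-aware discrepancy used here is due to Mohri and Muñoz Medina (2012). Wang et al. (2019, 2023) combine it with stability and introduce the performance gap. Awasthi et al. (2023) treat general reweighting through a weighted Rademacher complexity. Their deviation term, like that of Corollary 8 below, scales with the Euclidean norm of the weights.

### 2.2 Stability and concentration

The classical argument is due to Bousquet and Elisseeff (2002) and relies on McDiarmid (1989); see also Mohri et al. (2018, Chapter 14). We keep its two elementary observations about replacing one example. Our verification of stability is the standard strong convexity argument (Shalev-Shwartz et al., 2010).

The closest earlier result is that of Feldman and Vondrák (2018). For $N$ equally weighted examples, stability $\beta$ and losses in $[0,1]$, they bound the generalization error by $8\sqrt{(2\beta+1/N)\log(8/\delta)}$. They do so by selecting among many independent samples with the exponential mechanism, and our exponential reweighting is an analogue of that selection. Feldman and Vondrák (2019) report other derivations of this rate, including one by Weinberger and Rakhlin that passes from a second moment bound to the moment generating function. We have not seen that derivation.

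Later work reached the optimal order $\beta\log(1/\delta)+\sqrt{\log(1/\delta)/N}$ (Feldman and Vondrák, 2019; Bousquet et al., 2020; Nguyen-Cung and Nguyen, 2026a,b). Those proofs are considerably longer, and their constants do not yield the theorem considered here.

The method of deriving a differential inequality for the moment generating function by resampling one coordinate comes from Chatterjee (2007). Our Lemma 10 combines the covariance bound of Grüss (1935) with the change of measure used in a textbook proof of Hoeffding's lemma (Boucheron et al., 2013, Lemma 2.2). Inserting range bounds into the exchangeable pair estimate would give $1/2$ in place of the $1/4$ in that lemma, which is too large for the theorem. Our contribution is to combine these ideas into a direct proof that loses nothing in the constants.

## 3. Preliminaries

### 3.1 Problem Settings

The sample $S=(z_1,\dots,z_N)$ consists of independent examples $z_i=(x_i,y_i)$. The law $\mathcal D_i$ of $z_i$ is either the target distribution $\mathcal D_{\mathcal T}$ or the source distribution $\mathcal D_{\mathcal S}$. The weights $\Gamma=(\gamma_1,\dots,\gamma_N)$ are nonnegative and sum to one. As in the original proof, they are fixed before the sample is drawn. The total source weight is $\|\Gamma^{\mathcal S}\|_1$.

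Hypotheses are linear, $h(x)=\langle h,x\rangle$, and $\|x\|_2\le R$. The class $\mathcal H$ is a Euclidean or Hilbert space, or any nonempty closed convex subset of one. The loss is nonnegative, convex in the prediction, and $\rho$-Lipschitz on the predictions of $\mathcal H$. Writing $\ell(h,z)$ for $\ell(h(x),y)$, we thus have
$$
|\ell(h,z)-\ell(h',z)|\le \rho R\,\|h-h'\|_2 .
$$
We make the usual measurability assumptions.

Put $\mathcal L_{\mathcal D}(h)=\mathbb E_{z\sim\mathcal D}\,\ell(h,z)$ and $\mathcal L_S^\Gamma(h)=\sum_i\gamma_i\ell(h,z_i)$. Given $\lambda>0$, the instance weighting algorithm returns the unique minimizer $h_S\in\mathcal H$ of
$$
F_S(h)=\mathcal L_S^\Gamma(h)+\lambda\|h\|_2^2 . \tag{1}
$$
We abbreviate $\kappa=\rho^2R^2/\lambda$.

### 3.2 Definitions

Let $S^i$ denote $S$ with $z_i$ replaced by $z_i'$.

**Definition 1 (Stability coefficients).** The numbers $\beta_1,\dots,\beta_N$ are *stability coefficients* if $|\ell(h_S,z)-\ell(h_{S^i},z)|\le\beta_i$ for all $i$, $S$, $z_i'$ and $z$. We set $\beta=\max_i\beta_i$ and $\Delta=\sum_i\gamma_i\beta_i$.

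One may restrict the $i$-th example to a set of full $\mathcal D_i$-measure, and test points to the union of these sets. The proofs are unaffected.

**Definition 2 ($\mathcal Y$-discrepancy).** For distributions $\mathcal D,\mathcal D'$ of labeled examples,
$$
\operatorname{dist}_{\mathcal Y}(\mathcal D,\mathcal D')=\sup_{h\in\mathcal H}|\mathcal L_{\mathcal D}(h)-\mathcal L_{\mathcal D'}(h)| .
$$

## 4. Main Results

We first recall the notion introduced by Wang et al. (2019, 2023).

**Definition 3 (Performance gap).** Fix $\eta\in[0,\frac12)$. Let $\mathcal V_{\mathcal S}(h)=\sum_{i\text{ source}}\gamma_i\ell(h,z_i)+\eta\lambda\|h\|_2^2$, and define $\mathcal V_{\mathcal T}$ likewise from the target examples. If $\bar h_{\mathcal S}$ and $\bar h_{\mathcal T}$ minimize these functions over $\mathcal H$, the performance gap is
$$
\nabla=\mathcal V_{\mathcal S}(\bar h_{\mathcal T})-\mathcal V_{\mathcal S}(\bar h_{\mathcal S})+\mathcal V_{\mathcal T}(\bar h_{\mathcal S})-\mathcal V_{\mathcal T}(\bar h_{\mathcal T}).
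$$

**Theorem 4.** *Algorithm (1) admits the stability coefficients $\kappa\gamma_1,\dots,\kappa\gamma_N$. Let $\beta_1,\dots,\beta_N$ be any stability coefficients, for instance the smallest ones. Suppose that $\ell(h_S,z)\le B$ for all $S$ and $z$, and put*
$$
V=\sum_{i=1}^N\gamma_iB\,(2\beta_i+\gamma_iB).
$$
*For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\mathcal L_{\mathcal D_{\mathcal T}}(h_S)\le \mathcal L_S^\Gamma(h_S)+\|\Gamma^{\mathcal S}\|_1\operatorname{dist}_{\mathcal Y}(\mathcal D_{\mathcal T},\mathcal D_{\mathcal S})+\Delta+\sqrt{\frac{V\log\frac1\delta}{2}} . \tag{2}
$$
*Moreover,*
$$
\Delta+\sqrt{\frac{V\log\frac1\delta}{2}}\;\le\;\beta+\big(\beta+\|\Gamma\|_\infty B\big)\sqrt{\frac{N\log\frac1\delta}{2}} . \tag{3}
$$

**Remark 5.** The main theorem of Wang et al. (2023, Section 4.1.1) is the bound given by (2) and (3), with the larger factor $\Delta+\beta+\|\Gamma\|_\infty B$ in place of $\beta+\|\Gamma\|_\infty B$. Theorem 4 therefore contains it.

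The proof of (2) uses only stability and boundedness, so it applies to any stable algorithm. For equal weights and $B=1$, the last two terms of (2) are at most $\beta+\sqrt{(2\beta+1/N)\log(1/\delta)/2}$. This is the rate of Feldman and Vondrák (2018).

**Remark 6.** When $z_i$ is replaced, the original proof bounds the change of the loss at $z_j$ by $\beta_j$, whereas stability gives $\beta_i$. With this corrected, McDiarmid's inequality gives (2) with $\sum_i((2-\gamma_i)\beta_i+\gamma_iB)^2$ in place of $V$. That suffices for the published bound when $\beta_i=\kappa\gamma_i$.

For general coefficients, the corrected sum can exceed the required $N(\Delta+\beta+\|\Gamma\|_\infty B)^2$. As a numerical example, let nine tenths of the indices have $\beta_i=\beta$ and share weight $1/10$ equally. Let the others have $\beta_i=0$ and share the remaining weight equally. As $N\to\infty$ with $B/(N\beta)\to0$, the two expressions are asymptotic to $3.6N\beta^2$ and $1.21N\beta^2$. Theorem 4 shows that the published statement nevertheless holds for all stability coefficients.

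The performance gap enters through the following lemma of Wang et al. (2023). We include a condensed form of their proof for completeness.

**Lemma 7.** *For every sample,*
$$
\|h_S\|_2\le M_S:=\sqrt{\frac{\nabla}{2\lambda(1-2\eta)}+\frac{\|\bar h_{\mathcal S}\|_2^2+\|\bar h_{\mathcal T}\|_2^2}{2}} .
$$

The quantity $M_S$ is random, while $B$ in Theorem 4 must be valid for all samples at once. The term saved in (3) pays for the difference.

**Corollary 8.** *Let $B_S=\sup_z\ell(h_S,z)$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\mathcal L_{\mathcal D_{\mathcal T}}(h_S)\le \mathcal L_S^\Gamma(h_S)+\|\Gamma^{\mathcal S}\|_1\operatorname{dist}_{\mathcal Y}(\mathcal D_{\mathcal T},\mathcal D_{\mathcal S})+\kappa\|\Gamma\|_2^2+(2\kappa+B_S)\|\Gamma\|_2\sqrt{\frac{\log\frac1\delta}{2}} . \tag{4}
$$
*For the hinge loss, $B_S\le1+RM_S$. For the loss $|h(x)-y|^q$ with $|y|\le y_{\max}$, we have $B_S\le(y_{\max}+RM_S)^q$.*

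**Remark 9.** Since the weights sum to one, $\|\Gamma\|_2\le\sqrt N\|\Gamma\|_2^2\le\sqrt N\|\Gamma\|_\infty$. Hence the last two terms of (4) are at most
$$
\kappa\|\Gamma\|_\infty+\Big(\kappa\big(\|\Gamma\|_\infty+\|\Gamma\|_2^2\big)+\|\Gamma\|_\infty B_S\Big)\sqrt{\frac{N\log\frac1\delta}{2}} .
$$
This is the explicit bound of Wang et al. (2023, Eq. (2)), with the same constants and with the loss bound evaluated on the observed sample.

## 5. Conclusion

Given stability, the instance weighting bound follows from one covariance estimate and Markov's inequality. Working with the generalization error as a sum makes the martingale unnecessary and improves the bound enough to admit the observed performance gap. The weights remain fixed throughout. Weights fitted to the same sample, as in boosting, would require a further argument.

## Appendix A. Proof of Theoretical Results

### A.1 Instance Weighting

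The proof has one auxiliary lemma.

**Lemma 10.** *If random variables $X$ and $Y$ take values in intervals of lengths $a$ and $b$, then*
$$
\mathbb E\big[(\mathbb EX-X)e^{Y}\big]\le\frac{ab}{4}\,\mathbb E e^{Y}.
$$

**Proof.** Let $g(s)=\mathbb E[Xe^{sY}]/\mathbb Ee^{sY}$. By the quotient rule, $g'(s)$ is the covariance of $X$ and $Y$ under the probability measure with density $e^{sY}/\mathbb Ee^{sY}$. The two variables lie within $a/2$ and $b/2$ of the midpoints of their intervals, so their standard deviations are at most $a/2$ and $b/2$. Cauchy–Schwarz gives $|g'|\le ab/4$, and hence $g(0)-g(1)\le ab/4$. Multiply by $\mathbb Ee^Y$. ∎

**Proof of Theorem 4.**

*Stability.* By strong convexity, $F_S(h)-F_S(h_S)\ge\lambda\|h-h_S\|_2^2$ for all $h\in\mathcal H$. Take $h=h_{S^i}$ and add the same inequality with $S$ and $S^i$ exchanged. With $d=\|h_S-h_{S^i}\|_2$, the common terms cancel and leave
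$$
2\lambda d^2\le\gamma_i\big[\ell(h_{S^i},z_i)-\ell(h_S,z_i)+\ell(h_S,z_i')-\ell(h_{S^i},z_i')\big]\le2\gamma_i\rho R\,d .
$$
Thus the loss at any point changes by at most $\rho Rd\le\kappa\gamma_i$.

*The tail bound.* We may assume $B>0$, since otherwise $\mathcal L_{\mathcal D_{\mathcal T}}(h_S)=0$. Put
$$
X_i=\ell(h_S,z_i)\in[0,B],\qquad \Phi=\sum_i\gamma_i\mathcal L_{\mathcal D_i}(h_S)-\sum_i\gamma_iX_i .
$$
Let $\mathbb E_i$ denote integration over $z_i$ with the other examples fixed. Stability gives
$$
\mathcal L_{\mathcal D_i}(h_S)\le\beta_i+\mathbb E_iX_i,\qquad |\Phi(S)-\Phi(S^i)|\le2\beta_i+\gamma_iB. \tag{5}
$$
For the first inequality, average $\ell(h_S,z_i')\le\beta_i+\ell(h_{S^i},z_i')$ over $z_i'\sim\mathcal D_i$. For the second, changing $h_S$ to $h_{S^i}$ moves each of the two sums in $\Phi$ by at most $\beta_i$. Changing the evaluation point $z_i$ to $z_i'$ then costs at most $\gamma_iB$.

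Let $m(t)=\mathbb Ee^{t\Phi}$ for $t\ge0$. Since $\Phi$ is bounded, we may differentiate under the expectation. Use (5), and apply Lemma 10 under $\mathbb E_i$ with $X=X_i$ and $Y=t\Phi$:
$$
\begin{aligned}
m'(t)=\mathbb E\big[\Phi e^{t\Phi}\big]
&\le\Delta\,m(t)+\sum_i\gamma_i\,\mathbb E\,\mathbb E_i\big[(\mathbb E_iX_i-X_i)e^{t\Phi}\big]\\
&\le\Delta\,m(t)+\sum_i\gamma_i\,\frac{B\,t\,(2\beta_i+\gamma_iB)}{4}\,m(t)
=\Big(\Delta+\frac{tV}{4}\Big)m(t).
\end{aligned}
$$
As $m(0)=1$, integration gives $\log m(t)\le t\Delta+t^2V/8$. For $\epsilon>0$, Markov's inequality with $t=4\epsilon/V$ yields
$$
\Pr[\Phi>\Delta+\epsilon]\le e^{-t\epsilon+t^2V/8}=e^{-2\epsilon^2/V}.
$$
The right-hand side equals $\delta$ when $\epsilon=\sqrt{V\log(1/\delta)/2}$.

*The target risk.* By Definition 2,
$$
\mathcal L_{\mathcal D_{\mathcal T}}(h_S)-\mathcal L_S^\Gamma(h_S)
=\Phi+\|\Gamma^{\mathcal S}\|_1\big(\mathcal L_{\mathcal D_{\mathcal T}}(h_S)-\mathcal L_{\mathcal D_{\mathcal S}}(h_S)\big)
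\le\Phi+\|\Gamma^{\mathcal S}\|_1\operatorname{dist}_{\mathcal Y}(\mathcal D_{\mathcal T},\mathcal D_{\mathcal S}),
$$
which proves (2). Finally, (3) follows from $\Delta\le\beta$ and
$$
V\le\sum_i(\beta_i+\gamma_iB)^2\le N\big(\beta+\|\Gamma\|_\infty B\big)^2 . \tag{6}
$$
∎

### A.2 Performance Gap

**Proof of Lemma 7.** Put $\mu=(1-2\eta)\lambda>0$ and $v=\mathcal V_{\mathcal S}(\bar h_{\mathcal S})+\mathcal V_{\mathcal T}(\bar h_{\mathcal T})$. Since $F_S=\mathcal V_{\mathcal S}+\mathcal V_{\mathcal T}+\mu\|\cdot\|_2^2$, the optimality of the three minimizers gives
$$
v+\mu\|h_S\|_2^2\le F_S(h_S)\le\frac{F_S(\bar h_{\mathcal S})+F_S(\bar h_{\mathcal T})}{2}=v+\frac\nabla2+\mu\,\frac{\|\bar h_{\mathcal S}\|_2^2+\|\bar h_{\mathcal T}\|_2^2}{2}.
$$
Subtract $v$ and divide by $\mu$. ∎

**Proof of Corollary 8.** Take $\beta_i=\kappa\gamma_i$ and $B=\sup_{S'}B_{S'}$. Any sample can be turned into any other by replacing each example once. This changes the loss at any point by at most $\sum_i\kappa\gamma_i=\kappa$. Hence $B\le B_S+\kappa$ for every $S$.

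If $B=\infty$, then every $B_S$ is infinite and (4) is trivial. Otherwise apply (2). Here $\Delta=\kappa\|\Gamma\|_2^2$, and the first inequality in (6) gives
$$
\sqrt V\le(\kappa+B)\|\Gamma\|_2\le(2\kappa+B_S)\|\Gamma\|_2 .
$$
This proves (4). The two bounds on $B_S$ follow from Lemma 7, since $|h_S(x)|\le RM_S$. ∎

## References

P. Awasthi, C. Cortes, and M. Mohri. Best-effort adaptation. arXiv:2305.05816, 2023.

S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, and J. W. Vaughan. A theory of learning from different domains. *Machine Learning*, 79:151–175, 2010.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2:499–526, 2002.

O. Bousquet, Y. Klochkov, and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. In *Conference on Learning Theory*, 2020.

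S. Chatterjee. Stein's method for concentration inequalities. *Probability Theory and Related Fields*, 138:305–321, 2007.

V. Feldman and J. Vondrák. Generalization bounds for uniformly stable algorithms. In *Advances in Neural Information Processing Systems*, 2018.

V. Feldman and J. Vondrák. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. In *Conference on Learning Theory*, 2019.

G. Grüss. Über das Maximum des absoluten Betrages von $\frac1{b-a}\int_a^b f(x)g(x)\,dx-\frac1{(b-a)^2}\int_a^b f(x)\,dx\int_a^b g(x)\,dx$. *Mathematische Zeitschrift*, 39:215–226, 1935.

C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

M. Mohri and A. Muñoz Medina. New analysis and algorithm for learning with drifting distributions. In *Algorithmic Learning Theory*, 2012.

M. Mohri, A. Rostamizadeh, and A. Talwalkar. *Foundations of Machine Learning*. MIT Press, second edition, 2018.

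T. Nguyen-Cung and B. T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026a.

T. Nguyen-Cung and B. T. Nguyen. Algorithmic stability I: Concentration in Hilbert space. arXiv:2611.39677, 2026b.

S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Learnability, stability and uniform convergence. *Journal of Machine Learning Research*, 11:2635–2670, 2010.

B. Wang, J. A. Mendez, M. Cai, and E. Eaton. Transfer learning via minimizing the performance gap between domains. In *Advances in Neural Information Processing Systems*, 2019.

B. Wang, J. A. Mendez, C. Shui, F. Zhou, D. Wu, G. Xu, C. Gagné, and E. Eaton. Gap minimization for knowledge sharing and transfer. *Journal of Machine Learning Research*, 24, 2023. arXiv:2201.11231.
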